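# Sparse Recovery in the $L_1$ Norm with Sublogarithmic Update Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic sparse recovery in the $L_1$ norm. From a linear sketch $Ax$ of an arbitrary $x\in\mathbb R^n$, one must compute a vector whose $L_1$ error is within a factor $1+\epsilon$ of that of the best $k$-term approximation. For constant $\epsilon$, Indyk and Ružić achieved the optimal sketch length $O(k\log(n/k))$, with update time $O(\log(n/k))$ and encoding and recovery time $O(n\log(n/k))$. Later work accelerated recovery. The update time stayed logarithmic, and a matrix with so few rows must indeed have $\Omega(\log(n/k))$ nonzero entries in a typical column.

We show that updates can be processed faster than columns can be read. For every $k$, our scheme keeps the sketch length, approximation factor and noise resilience of Indyk and Ružić, and improves all three running times. Using space linear in the sketch length, it processes an increment or decrement in worst-case time $O(1+\log(n/k)/\sqrt{\log n})$. Encoding takes the optimal time $O(n)$. Recovery takes time $O(k(n/k)^\beta)$ for any fixed $\beta>0$.

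## 1 Introduction

A linear sketch represents a vector $x\in\mathbb R^n$ by $Ax$, where $A$ has $m\ll n$ rows. Sketches are produced in two ways. Either $x$ is given at once and is *encoded*, or $x$ is the frequency vector of a data stream and the sketch is *updated* whenever an item is inserted or deleted. In the second case the update time is paid for every item, so it limits the rate at which the stream can be processed.

Let $\sigma_k(x)$ be the $\ell_1$ distance from $x$ to the nearest vector with at most $k$ nonzero entries. We want one matrix $A$ such that, for all $x$, we can compute from $Ax$ a vector $\hat x$ with
$$\|x-\hat x\|_1\le(1+\epsilon)\,\sigma_k(x).$$
Such a scheme is called deterministic, or "for all". The matrix may be obtained by the probabilistic method. Its number of rows must be $\Omega(k\log(n/k))$ [DIPW10], and also $\Omega(k/\epsilon^2)$ when $n$ is large enough [NNW14].

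Indyk and Ružić [IR08] took $A$ to be the adjacency matrix of an unbalanced expander. Their Expander Matching Pursuit (EMP) algorithm gives the first row of Figure 1. Sublinear recovery time was later obtained by Porat and Strauss [PS12], at the cost of another factor $1/\epsilon$ in the sketch length. Gilbert, Li, Porat and Strauss [GLPS17] and Li and Nakos [LN18] avoided that factor in restricted ranges of the parameters.

None of these works lowers the update time. Matrices with the restricted isometry property give a stronger error bound and can support fast encoding [AR14, JPS+22], but their columns are dense [NN13]. Even the recent randomized $\ell_2/\ell_2$ schemes [NS19, FN25] have logarithmic column sparsity.

In the deterministic case there is a reason for this. With $O(k\log(n/k))$ rows, half of the columns must have $\Omega(\log(n/k))$ nonzero entries (Appendix B). Larsen, Nelson and Nguyễn [LNN15] proved related lower bounds for streaming algorithms whose memory accesses depend only on the current update. Alman and Yu [AY20] got around such bounds by buffering. They maintain $\log n$ randomized sketches, each with a *constant* number of buckets, in time $O(\log^{0.582}n)$ per update. Sparse recovery calls for $\Omega(k)$ buckets in each repetition.

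| Paper | Sketch length | Encoding time | Update time | Recovery time |
|---|---|---|---|---|
| [IR08] | $\epsilon^{-2}k\log\frac nk$ | $\epsilon^{-1}n\log\frac nk$ | $\epsilon^{-1}\log\frac nk$ | $\epsilon^{-1}n\log\frac nk$ |
| [PS12] | $\epsilon^{-3}k\log\frac nk$ | $\epsilon^{-3}n\log\frac nk\log k$ | $\epsilon^{-3}\log\frac nk\log k$ | $\epsilon^{-3}k(n/k)^\beta$ |
| [GLPS17] | $\epsilon^{-2}k\log n$ | $\epsilon^{-1}n\log n$ | $\epsilon^{-1}\log n$ | $k^{1+\beta}(\epsilon^{-1}\log n)^{O(1)}$ |
| This paper | $\epsilon^{-2}k\log\frac nk$ | $\epsilon^{-1}n$ | $\epsilon^{-1}\big(1+\frac{\log(n/k)}{\sqrt{\log n}}\big)$ | $\epsilon^{-2}k(n/k)^\beta$ |

Figure 1: Deterministic schemes with approximation factor $1+\epsilon$. Constant factors are omitted, $k\le n/2$, and $\beta>0$ is any constant. An update changes one coordinate by $\pm1$. The bounds of [GLPS17] require $k\le n^{1-\alpha}$ and $\epsilon\le(\log k/\log n)^{\gamma}$ for constants $\alpha,\gamma>0$. For earlier schemes the encoding time shown is $n$ times the column sparsity; the two-layer hashing of [PS12, GLPS17] may allow savings in part of the range.

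**Our result.** We obtain the last row of Figure 1 for all $n$, $k$ and $\epsilon$. The exact statement, including measurement noise, is Theorem 12. For constant $\epsilon$, the sketch is maintained in $O(k\log(n/k))$ words, with the following worst-case update times.

- An increment of $\pm1$, or of any integer of magnitude at most $2^{\sqrt{\log n}}$, takes time $O(1+\log(n/k)/\sqrt{\log n})$. This is always $O(\sqrt{\log n})$, and it is $O(1)$ when $k\ge n/2^{\sqrt{\log n}}$.
- An increment of $\pm1$ can also be processed in time $O(\log k+\log\log n)$.
- An arbitrary real increment takes time $O(\log(n/k)/\log\log(n/k))$.

To our knowledge, no earlier deterministic scheme of optimal length has update time $o(\log(n/k))$ for general $k$. The update and encoding bounds are our main contribution. The recovery bound shows that they are compatible with sublinear decoding.

**Our techniques.** In a random expander the neighbors of a coordinate are unrelated, so each must be visited separately. We let them form a few random walks on a fixed graph of constant degree. Walks are a classical substitute for independent samples [AKS87, Gil98]. We show that they still give an unbalanced expander with the parameters used in [IR08].

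The benefit is that a stretch of $L$ neighbors is described by its first vertex and $O(L)$ further bits. For encoding, we merge the coordinates that share a stretch, as in the mailman algorithm [LZ09]. For updates, we collect a batch and place a short record for each update at the first vertex of its stretch. The records then travel along their walks, many to a machine word. A record does not store its current vertex, since the list containing it identifies that vertex. The choice $L=\sqrt{\log n}$ balances the cost of placing records against the cost of moving them. The same balance appears in counting inversions [CP10] and in building wavelet trees [BGKS15, MNV16].

For recovery, we search trees of successively finer hash values, following [PS12, CN20]. We combine this search with a closure step modeled on that of EMP, and then run EMP on the coordinates found.

**Scope and open problems.** As in [AY20], the sketch is maintained implicitly, as a vector together with pending updates. As in [IR08], the matrix is not explicit. Its description is read-only, can be shared by many sketches, and is not charged to the space bound. The first two update bounds use word-level parallelism. For small $k$, the decoders of [GLPS17, LN18] are faster than ours in the ranges where they apply. We do not know whether constant update time is possible for all $k$, or whether the optimal sketch length allows recovery in time $k\log^{O(1)}n$.

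## 2 Preliminaries about expander graphs

We work on a RAM with $\Theta(\log n)$-bit words. Signal values are added, subtracted and compared at unit cost. For integer vectors with $\|x\|_1\le n^{O(1)}$ these are ordinary word operations. Logarithms are in base 2, and inside $O(\cdot)$ they are taken to be at least 1. We write $x_I$ for the vector that agrees with $x$ on $I$ and is zero elsewhere.

We identify a 0/1 matrix $A$ with a bipartite graph between *items* (columns) and *rows*. The set of rows adjacent to a set $S$ of items is $\Gamma(S)$.

**Definition 1.** *The matrix $A$ is an $(s,d,\delta)$-expander if every item has $d$ neighbors and $|\Gamma(S)|\ge(1-\delta)d|S|$ whenever $|S|\le s$.*

Given an ordering of $S$, call an edge $(i,\rho)$ with $i\in S$ *late* if the row $\rho$ is adjacent to an earlier item of $S$. The number of late edges is $d|S|-|\Gamma(S)|$. The next two estimates go back to [BGI+08].

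**Lemma 1.** *Let $A$ be a $(4k,d,\delta)$-expander and let $|W|\le2k$.*

*(a) If $W$ is ordered by nonincreasing weights $w_i\ge0$, then $\sum_{(i,\rho)\text{ late}}w_i\le\delta d\sum_{i\in W}w_i$.*

*(b) If $W$ contains $k$ coordinates of $z$ of largest magnitude, then $\|(A(z-z_W))_{\Gamma(W)}\|_1\le3\delta d\|z\|_1$.*

*Proof.* For every $j$, the first $j$ items have at most $\delta dj$ late edges. Summation by parts gives (a).

For (b), let $W_0\subseteq W$ consist of the $k$ largest coordinates. Sort the coordinates outside $W$ by nonincreasing magnitude and cut them into blocks $W_1,W_2,\dots$ of size $k$, the last possibly shorter. By the expansion of $W\cup W_j$, at most $3\delta dk$ edges join $W_j$ to $\Gamma(W)$. Each entry of $z$ in $W_j$ has magnitude at most $\|z_{W_{j-1}}\|_1/k$. Now sum over $j\ge1$. □

We use EMP only with a constant expansion parameter.

**Theorem 2** ([IR08, Theorem 10 and Section 3.1]). *Let $A$ be a $(4k,d,1/32)$-expander with $m$ rows and $n'\ge4k$ columns. Given $Az+\mu$, EMP computes in time $O(n'd+m)$ a vector $z'$ with*
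$$\|z-z'\|_1\le2\sigma_k(z)+12\|\mu\|_1/d.$$

We also need spectral expanders. For every $B$ there is a regular multigraph on $[B]$ whose degree is a fixed power of two and whose transition matrix $Q$ has all nontrivial eigenvalues in $[-1/2,1/2]$. It is obtained by adding loops to a constant-degree expander and taking a power [HLW06].

Let $X$ be the square of this graph, and let $\Delta=O(1)$ be its degree. The edges leaving each vertex are labeled by $[\Delta]$, and $X(v,e)$ is the neighbor of $v$ along label $e$. A *random walk* $(v_1,\dots,v_\ell)$ has a uniform first vertex and independent uniform labels. The following is a form of the Chernoff bound for walks [Gil98].

**Lemma 3.** *Let $T_1,\dots,T_\ell\subseteq[B]$ have size at most $pB$ each, and let $H=|\{j:v_j\in T_j\}|$ for a random walk on $X$. Then $\mathbb E\,2^H\le e^{2p\ell}$.*

*Proof.* Use the inner product of the uniform probability measure on $[B]$. Let $D_j$ be diagonal, with entries 2 on $T_j$ and 1 elsewhere. Since $Q\mathbf 1=\mathbf 1$,
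$$\mathbb E\,2^H=\langle\mathbf 1,(QD_1Q)\cdots(QD_\ell Q)\mathbf 1\rangle .$$
For $f=a\mathbf 1+g$ with $g\perp\mathbf 1$,
$$\langle f,QD_jQf\rangle=\|Qf\|^2+\|(Qf)_{T_j}\|^2\le a^2+\tfrac14\|g\|^2+2pa^2+\tfrac12\|g\|^2\le(1+2p)\|f\|^2 .$$
Each of the $\ell$ positive semidefinite factors therefore has norm at most $1+2p$. □

## 3 The measurement matrix

Fix $\beta\in(0,1/4]$ and put $u=\lceil2/\beta\rceil$. From now on, constants may depend on $\beta$. Let $\delta=c_u\epsilon$, where $0<c_u\le1/(64u)$ will be fixed in the proof of Theorem 12.

Let $C_0$ be a sufficiently large constant. If $n<C_0k/\epsilon^2$, the identity matrix meets all our bounds, since keeping the $k$ largest entries of $x+\nu$ gives error at most $\sigma_k(x)+2\|\nu\|_1$. So assume $n\ge C_0k/\epsilon^2$. By padding with zeros, assume also that $n$ is a power of two.

Let $B$ be the least power of two with $B\ge128k/\delta$. For large $C_0$ we have $n/B\ge\sqrt{n/k}$. Set
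$$t=\lceil12u/\delta\rceil,\qquad\ell=8\lceil\log(n/k)\rceil,\qquad d=tu\ell,\qquad m=dB .$$
Thus $d=O(\epsilon^{-1}\log(n/k))$ and $m=O(\epsilon^{-2}k\log(n/k))$.

For $0\le a\le u$, let $M_a=B\cdot2^{\lceil(a/u)\log(n/B)\rceil}$. Then $M_0=B$, $M_u=n$, and
$$M_1/B\ge(n/k)^{1/(2u)},\qquad M_a/M_{a-1}\le R:=2(n/k)^{1/u}.\tag{1}$$

Choose independent uniform permutations $\pi_1,\dots,\pi_t$ of $[n]$. Each $r\in[t]$ defines a *tree* whose nodes on level $a\in[u]$ are the elements of $[M_a]$. The path of item $i$ in this tree consists of the nodes
$$g_{r,a}(i)=\lceil\pi_r(i)M_a/n\rceil,\qquad a=1,\dots,u.$$
The leaves correspond bijectively to the items. To every node of every tree we assign an independent random walk on $X$ with $\ell$ vertices.

The rows of $A$ are the tuples $(r,a,j,v)\in[t]\times[u]\times[\ell]\times[B]$. The rows with a given $(r,a)$ form a *table*, and those with a given $(r,a,j)$ form a *layer*. A node on level $a$ of tree $r$, with walk $(v_1,\dots,v_\ell)$, *visits* the rows $(r,a,j,v_j)$. An item is adjacent to all rows visited by the nodes on its $t$ paths. It therefore has exactly one neighbor in each of the $d$ layers.

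We say that a set $T$ of rows *covers* a node if it contains at least $\ell/2$ of the rows that the node visits.

**Lemma 4.** *With probability at least $0.7$, all of the following hold.*

1. *$A$ is a $(4k,d,\delta)$-expander.*
2. *$A$ is a $(B/256,d,1/8)$-expander.*
3. *Every set with at most $B/16$ rows in each layer covers fewer than $16B$ nodes on each level of each tree.*

*Proof.* Let $\eta\in\{\delta,1/8\}$ and $s_0=\eta B/32\ge4k$. We show that $A$ is an $(s_0,d,\eta)$-expander with probability at least $0.9$. This gives the first two properties. Fix an ordered set $S$ of $s\le s_0$ items.

Call a pair $(i,r)\in S\times[t]$ *merged* if $g_{r,1}(i)=g_{r,1}(i')$ for an earlier $i'\in S$. Reveal the values $\pi_r(i)$ one at a time. Whatever the history, a pair is merged with probability at most $s(n/M_1)/(n-s)\le2s/M_1$. By the Chernoff bound and (1), the probability of having at least $\eta ts/2$ merged pairs is at most
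$$\Big(\frac{4es}{\eta M_1}\Big)^{\eta ts/2}\le\Big(\frac s{s_0}\Big(\frac kn\Big)^{1/(2u)}\Big)^{\eta ts/2}\le\Big(\frac s{4n}\Big)^{\eta ts/(4u)}\le\Big(\frac s{4n}\Big)^{3s}.$$
Outside this event, merged pairs account for at most $u\ell\cdot\eta ts/2=\eta ds/2$ late edges.

Now fix the permutations. In each table, reveal the walks in the order of $S$. For an unmerged pair $(i,r)$ and a level $a$, let $H$ be the number of late edges from $i$ into table $(r,a)$. The node $g_{r,a}(i)$ differs from the nodes of all earlier items, so its walk is independent of the history. Hence Lemma 3 applies conditionally, with $p=s/B$.

Put $q=s_0/s\ge1$ and $\theta=2q^{1/\ell}$. Since $H\in\{0,\dots,\ell\}$, we have $\theta^H\le1+2q(2^H-1)$. Using Bernoulli's inequality,
$$\mathbb E[\theta^H\mid\text{history}]\le1+2q\big(e^{2\ell s/B}-1\big)\le e^{4q\ell s/B}=e^{\eta\ell/8}.$$
There are at most $stu$ such variables. By Markov's inequality, their sum reaches $\eta ds/2$ with probability at most
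$$e^{\eta ds/8}\,\theta^{-\eta ds/2}\le2^{-\eta ds/4}\,q^{-\eta tus/2}\le(2^\ell q)^{-3s}\le\Big(\frac s{4n}\Big)^{3s}.$$
Here we used $\eta tu\ge12$, $2^\ell\ge n/k$ and $q\ge4k/s$.

If neither event occurs, $S$ has at most $\eta ds$ late edges. The total failure probability over all $S$ is at most
$$\sum_{1\le s\le s_0}2\Big(\frac{en}s\Big)^s\Big(\frac s{4n}\Big)^{3s}\le2\sum_{s\ge1}(e/64)^s<0.1 .$$

For the third property, fix a table and a set of its rows with at most $B/16$ in each layer. By Lemma 3, the set covers each node with probability at most $e^{\ell/8}2^{-\ell/2}\le2^{-\ell/4}$, independently for different nodes. There are at most $2^{\ell B}$ such sets. There are at most $(en/(16B))^{16B}\le2^{2\ell B}$ ways to choose $16B$ nodes. So the property fails with probability at most
$$tu\cdot2^{\ell B+2\ell B-4\ell B}\le B^32^{-\ell B}<0.1 .\qquad\square$$

We fix a matrix with these three properties. Its description consists of the graph $X$, the permutations and their inverses, and the walks. Each walk is stored both as an array of vertices and as a bit string of labels. Any vertex, or any substring of labels, can then be fetched in constant time. Together with the lookup tables introduced below, the description occupies $O(nd)$ words, as does the matrix in [IR08].

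## 4 Encoding and updates

A *batch* is a list of pairs $(i,\xi)$, each meaning that $\xi$ is added to $x_i$. Items may repeat. To *apply* a batch is to add its total contribution to a given vector in $\mathbb R^m$. A *stretch* is a run of consecutive layers in one table. Within a stretch of $L$ layers, a walk is determined by its first vertex there and $L-1$ labels.

### 4.1 Real values

**Lemma 5.** *Let $\Delta B\le N\le n^{O(1)}$. A batch of at most $N$ pairs can be applied with $O(N)$ words of workspace in time*
$$O\Big(tN\Big(1+\frac{\ell}{\log(N/B)}\Big)\Big).$$

*Proof.* Cut each table into as few stretches as possible of at most $\lfloor\log_\Delta(N/B)\rfloor$ layers. It suffices to handle one stretch, of $L$ layers, in time $O(N)$.

For $1\le j\le L$, let $Z_j(v,e_j,\dots,e_{L-1})$ be the sum of the values of the pairs whose walk is at $v$ in the $j$th layer of the stretch and continues with the labels $e_j,\dots,e_{L-1}$. The array $Z_1$ has at most $N$ entries, and one pass over the batch computes it.

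The contribution to row $v$ of the $j$th layer is the sum of the entries $Z_j(v,\cdot)$. Moreover,
$$Z_{j+1}(v',e_{j+1},\dots,e_{L-1})=\sum_{(v,e):\,X(v,e)=v'}Z_j(v,e,e_{j+1},\dots,e_{L-1}).$$
A single scan of $Z_j$ thus yields both the contributions to the $j$th layer and the array $Z_{j+1}$. The sizes of the arrays decrease geometrically, so the total time is $O(N)$. □

### 4.2 Small integer values

When the batch has only $m$ pairs, merging is useful for stretches of about $\log d$ layers. Packing lets us use stretches of $\sqrt{\log n}$ layers.

Consider records of $p=O(\sqrt{\log n})$ bits. Let $h$ be the largest power of two with $hp\le\frac14\log n$. Since $n\ge C_0$, we may assume $h\ge2$. A *packed list* is a linked list of words holding $h$ records each, except that the last word may hold fewer.

With lookup tables of size $n^{1/4}\log^{O(1)}n$, each of the following operations on one word takes constant time:

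- summing an integer field over its records;
- extracting, in packed form and with its length, the subsequence of records in which a given field of $O(1)$ bits has a given value;
- extracting the records in even positions, or those in odd positions.

An extracted subsequence can be appended to a packed list with $O(1)$ shifts and masks.

**Lemma 6.** *Consider a stretch of $L$ layers and a batch of $N$ pairs. Suppose each pair is represented by a record containing its value and its $L-1$ labels in the stretch. Suppose also that the records are held in $B$ packed lists, according to their first vertex. Then the batch can be applied to the stretch in time $O(L(B+N/h))$, with $O(B+N/h)$ words of workspace.*

*Proof.* We process the layers in order. When we reach the $j$th layer, list $v$ holds exactly the records whose walk is at $v$ in that layer.

For each $v$, sum the values in list $v$ and add the result to the corresponding row. If $j<L$, create $B$ new empty lists. For each word of each old list $v$, and each $e\in[\Delta]$, extract the records whose $j$th label is $e$ and append them to the new list $X(v,e)$. Then release the old lists. This restores the invariant.

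The lists occupy at most $B+N/h$ words in total, however unevenly the records are distributed. As $\Delta$ is constant, each layer takes time $O(B+N/h)$. □

**Lemma 7.** *A batch of at most $m$ pairs with integer values of magnitude at most $2^{\sqrt{\log n}}$ can be applied in time $O(tm(1+\ell/\sqrt{\log n}))$, with $O(m)$ words of workspace.*

*Proof.* Let $L=\lceil\sqrt{\log n}\rceil$, and cut each table into $\lceil\ell/L\rceil$ stretches of at most $L$ layers. A record has $O(L)$ bits, so $h=\Omega(L)$.

For each stretch, form the records one at a time and append each to the list of its first vertex. This takes time $O(m)$. Then apply Lemma 6. The total time over all stretches is
$$O\big(tu\lceil\ell/L\rceil m+d(B+m/L)\big)=O\big(tm(1+\ell/L)\big).\qquad\square$$

### 4.3 Worst-case bounds

**Theorem 8.** *The product $Ax$ can be computed in time $O(n/\epsilon)$ for every $x\in\mathbb R^n$. For each of the following kinds of increments, there is a deterministic data structure of $O(m)$ words that processes an update in worst-case time $O(\tau)$ and outputs the current $Ax$ on request in time $O(m\tau)$:*

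- *integers of magnitude at most $2^{\sqrt{\log n}}$, with $\tau=\epsilon^{-1}\big(1+\log(n/k)/\sqrt{\log n}\big)$;*
- *the values $\pm1$, with $\tau=\epsilon^{-1}\big(\log(k/\epsilon)+\log\log n\big)$;*
- *arbitrary reals, with $\tau=\epsilon^{-1}\log(n/k)/\log\log(n/k)$.*

*Proof.* To encode, apply Lemma 5 with $N=n$. Since $\log(n/B)=\Omega(\ell)$, this takes time $O(tn)$. Initializing the output costs $m=tu\ell B=O(tn)$, because $B\le\sqrt{nk}$.

In each of the three cases, a batch of at most $m$ updates can be applied in time $O(m\tau)$ and space $O(m)$. This follows from Lemma 7, from Lemma 13 in Appendix A, and from Lemma 5 with $N=m\ge\ell B$, respectively.

The data structure keeps a vector in $\mathbb R^m$ and two buffers of capacity $m$. Each update is appended to the first buffer. It also performs $O(\tau)$ steps of the procedure that applies the second buffer. With a suitable constant, that procedure has finished by the time the first buffer is full. The buffers then exchange roles. On request, we finish the running procedure and apply the remaining buffer. □

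## 5 Sparse recovery

The decoder receives $c=Ax+\nu$, where $\nu$ is arbitrary noise. Write $\sigma=\sigma_k(x)$, and let $S$ index $k$ entries of $x$ of largest magnitude. Put $b=B/4096$. This is an integer, and $b\ge k/(32\delta)\ge2k$.

### 5.1 Algorithm

The algorithm, shown in Figure 2, grows a set $T$ of rows and a set $J$ of items. A tree *votes* for an item if $T$ covers all $u$ nodes on the item's path in that tree.

> 1. Let $T$ consist of the $b$ rows of each layer on which $|c|$ is largest. Let $J=\emptyset$.
> 2. While some item $i\notin J$ has at least $t/2$ votes, add $i$ to $J$ and add $\Gamma(i)$ to $T$.
> 3. Extend $J$ arbitrarily to a set $\bar J$ of $8b$ items. Run EMP on $c$ with the columns in $\bar J$. Let $x'$ be the result, extended by zeros.
> 4. For $i\in\bar J$, let $\tilde x_i=x'_i+\operatorname{median}\{(c-Ax')_\rho:\rho\in\Gamma(i)\}$.
> 5. Output the vector $\hat x$ formed by the $k$ entries $\tilde x_i$, $i\in\bar J$, of largest magnitude.

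Figure 2: The recovery algorithm.

The following claim, in the spirit of [IR08, Claim 3], shows that Step 3 is well defined.

**Claim 9.** *At all times $|J|\le8b$, and $T$ has at most $B/16$ rows in each layer.*

*Proof.* An item with $t/2$ votes has at least $(t/2)u(\ell/2)=d/4$ neighbors in $T$. So $|T|\le db+\frac34d|J|$ throughout Step 2. If $|J|$ reached $8b+1\le B/256$, Lemma 4(2) would give
$$\tfrac78d|J|\le|\Gamma(J)|\le|T|\le db+\tfrac34d|J|,$$
a contradiction. Each layer therefore contains at most $9b\le B/16$ rows of $T$. □

To implement Step 2, call a node *exposed* if all its proper ancestors are covered. In particular, all nodes on level 1 are exposed. For each exposed node we keep the number of its rows that lie in $T$. For each row we keep a list of the exposed nodes that visit it.

When a row enters $T$, we increase the counters of the nodes on its list. When a node is first found to be both exposed and covered, we expose its children or, if it is a leaf, record a vote for its item. Since $T$ only grows, each exposed node costs $O(\ell)$ time over the whole execution.

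By Claim 9, Lemma 4(3) and (1), each level of each tree has at most $16BR$ exposed nodes. Their total cost is $O(tuBR\ell)=O(mR)$. At most $16Bt$ votes are recorded. We count them in a trie on the item indices, with a root of degree $B$ followed by $u$ levels of degree at most $R$. Allocating trie nodes as needed costs $O(mR)$ in total.

Step 1 takes time $O(m)$ by linear-time selection. Steps 3–5 take time $O(bd+m)=O(m)$. Since $1/u\le\beta/2$, the recovery time is
$$O(mR)=O\big(\epsilon^{-2}k(n/k)^\beta\big).\tag{2}$$
This is also $O(n/\epsilon)$, because $\epsilon^{-1}\le\sqrt{n/k}$.

### 5.2 Technical lemmas

The first lemma bounds the error of median estimates. It is a version of [IR08, Theorem 5].

**Lemma 10.** *Let $z\in\mathbb R^n$, and let $z^*_i$ be a median of the entries of $Az+\nu$ on $\Gamma(i)$. For every set $I$ of at most $k$ items,*
$$\|(z-z^*)_I\|_1\le16\delta\|z\|_1+4\|\nu\|_1/d.$$

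*Proof.* Let $W$ consist of $I$ and the $k$ largest coordinates of $z$. Put $a_i=|z_i-z^*_i|$, and order $W$ by nonincreasing $a_i+|z_i|$. For each $i\in W$, at least $d/2$ edges $(i,\rho)$ satisfy $a_i\le|(Az+\nu)_\rho-z_i|$.

We use this inequality on those of the edges that are not late. Each row of $\Gamma(W)$ has exactly one edge from $W$ that is not late. Hence
$$\frac d2\sum_{i\in W}a_i\le\sum_{(i,\rho)\text{ late}}(a_i+|z_i|)+\|(A(z-z_W))_{\Gamma(W)}\|_1+\|\nu\|_1 .$$
By Lemma 1, the right side is at most $\delta d\sum_{i\in W}a_i+4\delta d\|z\|_1+\|\nu\|_1$. Rearranging, with $\delta\le1/4$, proves the lemma. □

The second lemma shows that the search misses little of value.

**Lemma 11.** *Every set $U$ of at most $k$ items outside $J$ satisfies*
$$\|x_U\|_1\le E_1:=8u\,\big(67\delta\sigma+2\|\nu\|_1/d\big).$$

*Proof.* We may take $U$ to index the $k$ largest entries of $x$ outside $J$. Let $z=x-x_J$. Then $\|z\|_1=\|z_U\|_1+\sigma_k(z)\le\|z_U\|_1+\sigma$. Let $F=\Gamma(U)\setminus T$, where $T$ is the set at the end of Step 2. Since $\Gamma(J)\subseteq T$, we have $c_F=(Az+\nu)_F$.

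We first bound $\|c_F\|_1$. Consider one layer, and let $\nu'$ be the part of $\nu$ in it. The entries of $c$ on the rows of this layer outside $\Gamma(S)$ have total magnitude at most $\sigma+\|\nu'\|_1$. At least $b-k\ge b/2$ of these rows were selected in Step 1. So every unselected row $\rho$ of the layer has $|c_\rho|\le2(\sigma+\|\nu'\|_1)/b$. The set $F$ has at most $k$ rows in the layer, all unselected. Summing over layers,
$$\|c_F\|_1\le\frac{2k}b\,(d\sigma+\|\nu\|_1)\le64\delta d\sigma+\|\nu\|_1.\tag{3}$$

Next, each $i\in U$ has fewer than $t/2$ votes. In more than $t/2$ trees its path contains an uncovered node, so $i$ has more than $t\ell/4=d/(4u)$ neighbors in $F$. Order $U$ by nonincreasing $|z_i|$. The triangle inequality in each row and Lemma 1(a) give
$$\|(Az_U)_F\|_1\ge\sum_{i\in U}|\Gamma(i)\cap F|\,|z_i|-2\sum_{(i,\rho)\text{ late}}|z_i|\ge\Big(\frac1{4u}-2\delta\Big)d\|z_U\|_1 .$$
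In the other direction, Lemma 1(b) gives
$$\|(Az_U)_F\|_1\le\|c_F\|_1+\|\nu\|_1+3\delta d(\|z_U\|_1+\sigma).$$
Together with (3), these imply
$$\Big(\frac1{4u}-5\delta\Big)d\|z_U\|_1\le67\delta d\sigma+2\|\nu\|_1.$$
Since $\delta\le1/(64u)$, the coefficient in parentheses is at least $1/(8u)$. □

### 5.3 Approximation guarantees

**Theorem 12.** *Fix $\beta\in(0,1/4]$. For all $1\le k\le n/2$ and $0<\epsilon\le1$, there is a 0/1 matrix $A$ with $m=O(\epsilon^{-2}k\log(n/k))$ rows and $d=O(\epsilon^{-1}\log(n/k))$ ones in each column that has the following properties.*

1. *Encoding takes time $O(n/\epsilon)$.*
2. *The sketch can be maintained in $O(m)$ words with the worst-case update times of Theorem 8. In particular, an increment of $\pm1$ takes time*
$$O\Big(\frac1\epsilon\min\Big\{1+\frac{\log(n/k)}{\sqrt{\log n}},\ \log\frac k\epsilon+\log\log n\Big\}\Big).$$
3. *For all $x$ and $\nu$, a deterministic algorithm given $Ax+\nu$ computes, in time $O(\min\{\epsilon^{-2}k(n/k)^\beta,\ n/\epsilon\})$, a $k$-sparse vector $\hat x$ with*
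$$\|x-\hat x\|_1\le(1+\epsilon)\,\sigma_k(x)+O(\|\nu\|_1/d).$$

*The implied constants depend only on $\beta$.*

*Proof.* The case $n<C_0k/\epsilon^2$ was settled in Section 3. Otherwise, by Theorem 8 and (2), it remains to bound the error. Let $\gamma=\|\nu\|_1/d$.

Lemma 11 gives
$$\|x-x_{\bar J}\|_1\le\sigma+\|x_{S\setminus\bar J}\|_1\le\sigma+E_1.$$
The columns in $\bar J$ form a $(4k,d,1/32)$-expander. We view $c$ as a sketch of $x_{\bar J}$ with noise $A(x-x_{\bar J})+\nu$, whose $\ell_1$ norm is at most $d(\sigma+E_1+\gamma)$. By Theorem 2,
$$\|x-x'\|_1\le2\sigma+13(\sigma+E_1)+12\gamma=O(\sigma+\gamma).$$
Now apply Lemma 10 to $z=x-x'$. For every $I\subseteq\bar J$ with $|I|\le k$,
$$\|(x-\tilde x)_I\|_1\le E_2:=16\delta\|x-x'\|_1+4\gamma=O(\delta\sigma+\gamma).$$

Let $\hat S$ be the set of $k$ coordinates selected in Step 5. Then
$$\|x_{\hat S}\|_1\ge\|\tilde x_{\hat S}\|_1-E_2\ge\|\tilde x_{S\cap\bar J}\|_1-E_2\ge\|x_{S\cap\bar J}\|_1-2E_2\ge\|x_S\|_1-E_1-2E_2 .$$
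It follows that
$$\|x-\hat x\|_1=\|x\|_1-\|x_{\hat S}\|_1+\|(x-\tilde x)_{\hat S}\|_1\le\sigma+E_1+3E_2\le\sigma+C_u(\delta\sigma+\gamma),$$
where $C_u$ depends only on $u$. Choosing $c_u=1/\max\{64u,C_u\}$ gives $C_u\delta\le\epsilon$. □

## A Faster updates for small $k$

When $B$ is small, the first vertex of a stretch also fits in a short record. The records can then be placed in their lists without handling them one at a time.

**Lemma 13.** *A batch of at most $m$ pairs with values $\pm1$ can be applied in time $O(tm(\log B+\log\log n))$, with $O(m)$ words of workspace.*

*Proof.* Let $L=\log B$. If $L>\sqrt{\log n}$, Lemma 7 already gives the bound. Otherwise $k\le2^{\sqrt{\log n}}$, so $\ell=\Theta(\log n)$.

Cut each table into $\lceil\ell/L\rceil$ stretches of at most $L$ layers. A record now contains the sign, the first vertex and the labels. It has $\Theta(L)$ bits, so $h=\Theta(\log n/L)$. For each node and each sign, the description of $A$ stores the records of all stretches in order, padded with dummy records to fill $O(1)$ words.

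Fix a table and one of these $O(1)$ word positions. Fetch that word for every update, and regard the fetched words as one packed list. Split the list into its records in even and in odd positions, and repeat on the resulting lists for $\log h$ rounds. This gives $h$ packed lists. Each holds the records of all updates for one stretch, or holds only dummy records and is discarded. Since $h=O(m)$, this takes time $O(m\log h)$.

Next, split each remaining list according to the $L$ bits of the first vertex, one bit at a time. This takes time $O(B+Lm/h)$ and produces the input required by Lemma 6. That lemma then takes time $O(L(B+m/h))$.

Over the $h$ lists, the cost is $O(hLB+Lm)=O(Lm)$, because $hLB=O(\ell B)=O(m)$. Summing over the $tu$ tables proves the lemma. □

## B Columns cannot be made sparser

The next claim shows that our update times cannot be obtained by adding columns directly to the sketch. Lower bounds of this kind appear in [Nac10, NN13, LNN15], and we include a short proof for completeness.

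We use [DIPW10, Theorem 3.1] in the following form. There is $c_0>0$ such that any matrix with $n'\ge16k$ columns that permits recovery with error at most $2\sigma_k(x)$ for all $x$ has at least $c_0k\log(n'/k)$ rows.

**Claim 14.** *Fix $C$, and let $n/k$ be sufficiently large. Suppose that a matrix with $n$ columns and $m\le Ck\log(n/k)$ rows permits recovery with error at most $2\sigma_k(x)$ for all $x$. Then at least half of its columns have $\Omega(\log(n/k))$ nonzero entries.*

*Proof.* Suppose that $n/2$ columns have at most $s=c\log(n/k)$ nonzero entries each, where $c>0$ is small in terms of $C$ and $c_0$. Let $m'=\lfloor(c_0/3)k\log(n/k)\rfloor$, so that $2s\le m'\le m$.

A uniformly random set of $m'$ rows contains the support of a given such column with probability at least $(m'/2m)^s\ge2\sqrt{k/n}$. Some set of $m'$ rows therefore contains the supports of at least $\sqrt{nk}$ columns. The submatrix on these rows and columns inherits the recovery guarantee. The cited bound gives $m'\ge(c_0/2)k\log(n/k)$, a contradiction. □
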